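# Data Ordering Attacks Are Easy to Aim but Hard to Maximize in Finite-Sum Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Das, Schölkopf and Muehlebach bounded the error of gradient descent ascent and the proximal point method when a *computationally unrestricted* adversary orders the data. We ask how much of that damage a polynomial-time adversary can cause on the same problem.

For smooth finite sums with a strongly convex-strongly concave average and condition number $\kappa$, the best guaranteed fraction is $\Theta(1/\kappa)$, up to additive terms of the size of their bound for random reshuffling. A two-block attack achieves this fraction. Improving on it is NP-hard, and takes exponentially many queries in the gradient oracle model.

For twice differentiable components, we determine the exact asymptotic damage on every instance. The formula separates two goals. Pushing the iterate in a *prescribed* direction can be done efficiently within a factor $O(\log d)$ of optimal, for any number $n$ of data points in dimension $d$. The largest achievable *distance* from the solution is NP-hard to approximate within any constant, and quasi-NP-hard within $2^{\log^{1-\gamma}(n+d)}$ for every $\gamma>0$, even for quadratic games.

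## 1 Introduction

Adversarial learning, robust estimation and multi-agent training lead to problems of the form

$$\min_x\max_y\ F(x,y)=\frac1n\sum_{i=1}^n f_i(x,y).$$

These are usually solved by making $K$ passes, or epochs, over the components. The order within an epoch can be drawn afresh (Random Reshuffling, RR), drawn once (Shuffle Once, SO), or fixed in advance (Incremental Gradient, IG). Shumailov et al. [2] showed that an attacker who controls only this order can seriously disrupt training.

Das, Schölkopf and Muehlebach [1] modeled such attacks as *Adversarial Shuffling* (AS). For strongly convex-strongly concave $F$ and large $K$, they proved a squared error of $\tilde O(\kappa^2/K^2)$ under AS, against $\tilde O(\kappa^2/nK^2)$ under RR and SO. Their adversary may search through all $(n!)^K$ sequences of orders. The attacks in [2] instead sort the data by loss, because optimizing the order directly is expensive.

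This leaves a question: **does the adversary need to be computationally unrestricted?** Worst-case rates cannot answer it, since their lower bounds use problems on which a bad order is known by construction. We therefore compare efficient and unrestricted adversaries instance by instance.

### 1.1 Contributions

**A tight price for efficiency:** An attack that uses only the component gradients at the solution obtains an $\Omega(1/\kappa)$ fraction of the optimal damage, up to additive terms at the level of the RR bound (Theorem 1). No efficient attack guarantees a larger order in $\kappa$ (Theorem 2). In the AS bound of [1], the factor $n$ is thus cheap to realize and the factor $\kappa^2$ is intractable.

**Exact damage on every instance:** For twice differentiable components, we express the limiting damage as an integral of linear ordering problems (Theorem 3). Changing the order between epochs can be worth a factor $\Theta(\kappa)$ in games, but only $\Theta(\sqrt{\log\kappa})$ in minimization (Proposition 6).

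**Targeted versus untargeted attacks:** A four-block attack is $O(\log\min\{n,d\})$-optimal in any given direction (Theorem 4). The maximal damage over all directions admits no polylogarithmic approximation unless NP has quasi-polynomial algorithms (Theorem 5).

To our knowledge, these are the first approximation guarantees and inapproximability results for maximizing the damage of a data ordering attack. Appendix E discusses earlier work and the techniques we borrow.

## 2 Notation and Preliminaries

We write $z=(x,y)\in\mathbb R^d$, $\omega_i=(\nabla_xf_i,-\nabla_yf_i)$ and $\nu=\frac1n\sum_i\omega_i$. Euclidean and operator norms are denoted by $|\cdot|$. The following assumptions hold throughout.

**Assumption 1 (Problem Class).** Each $\omega_i$ is $l$-Lipschitz, and $F$ is $\mu$-strongly convex-strongly concave.

Hence $\nu$ is $\mu$-strongly monotone and has a unique root $z^*$. We set $\kappa=l/\mu$.

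**Assumption 2 (Step-size).** The step-size is constant and satisfies $0<\alpha\le\mu/(20nl^2)$.

We abbreviate $h=n\alpha$, $\eta=h\mu$ and $\varepsilon=hl^2/\mu\le1/20$.

An epoch with order $\tau$ maps $\zeta_0$ to $\zeta_n$ through

$$\zeta_i=\zeta_{i-1}-\alpha\,\omega_{\tau(i)}(\zeta_{i'}).$$

Here $i'=i-1$ for Gradient Descent Ascent (GDA) and $i'=i$ for the Proximal Point Method (PPM). **All theorems hold for both methods.** With $z_k$ the iterate after $k$ epochs, the *damage* of the unrestricted adversary is

$$D=\max_{\tau_1,\dots,\tau_K}|z_K-z^*|.$$

An *efficient attack* is a randomized algorithm that receives the components, $z^*$, $z_0$, $\alpha$ and $K$. It outputs $\tau_1,\dots,\tau_K$ in time polynomial in $K$ and the input size. The orders determine the iterates, so observing the iterates would add no information.

Let $b_i=\omega_i(z^*)$, so that $\sum_ib_i=0$, and let $\sigma_*^2=\frac1n\sum_i|b_i|^2$. We define

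$$Z=\max_{S\subseteq[n]}\Big|\sum_{i\in S}b_i\Big|,\qquad \mathcal R=\kappa\alpha\sqrt n\,\sigma_*,\qquad \mathcal T=e^{-\eta K/2}|z_0-z^*|.$$

Since $Z=\frac12\max_{\epsilon\in\{\pm1\}^n}|\sum_i\epsilon_ib_i|$, we have $\sqrt n\sigma_*/2\le Z\le n\sigma_*/2$. For the step-sizes of [1], $\mathcal R$ is the noise level of their RR guarantee up to logarithms, and $\mathcal T$ is the exponentially decaying term.

## 3 Attacks on Strongly Convex-Strongly Concave Objectives

### 3.1 Analysis of a Two-Block Attack

> **Attack 1.**
> 1. Approximately maximize $|\sum_i\epsilon_ib_i|^2$ over signs by semidefinite programming (Fact 1 in Appendix A).
> 2. Let $S$ be $\{i:\epsilon_i=1\}$ or its complement, with equal probability.
> 3. In every epoch, serve $S$ and then its complement, each in a fresh uniformly random order.

**Theorem 1 (Efficient Attack).**

(a) For every $K$, we have $D\le2\kappa\alpha Z+\mathcal T$.

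(b) If $\eta K\ge3$, Attack 1 achieves

$$\mathbb E|z_K-z^*|\ \ge\ \frac{\alpha Z}{6}-2\mathcal R-\mathcal T\ \ge\ \frac{D}{12\kappa}-2\mathcal R-2\mathcal T.$$

*Proof outline.* Let $s=\sum_{i\in S}b_i$. Under the attack, an epoch approximates a full-batch step for the strongly monotone operator $\int_0^1\nu(z-t\alpha s)\,dt$. Exchanging the two blocks translates this operator by $\alpha s$. The two roots therefore cannot both be close to $z^*$. The full proof is in Appendix B.

**Comparison with the worst-case rate:** Taking $Z\le n\sigma_*/2$ in (a) recovers the AS rate of [1]. Conversely, any instance that attains the order $\kappa\alpha n\sigma_*$ after the transient has $Z=\Omega(n\sigma_*)$. If also $n\gg\kappa^2$, Attack 1 forces a squared error of $\Omega(\sigma_*^2/\mu^2K^2)$ on that instance.

### 3.2 The Factor $\kappa$ Cannot Be Improved

**Theorem 2 (Hardness for Smooth Components).** There are absolute constants $c_0,\kappa_0>0$ with the following property. For every integer $\kappa\ge\kappa_0$, there is a polynomial-time reduction from SAT to instances with parameter $\kappa$, $z_0=z^*$ and $Z\ge n\sigma_*/4$ such that, whenever $\eta K\ge\ln(\kappa n)$,

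$$\text{satisfiable}\ \Rightarrow\ D\ge c_0\kappa\alpha Z,\qquad\text{unsatisfiable}\ \Rightarrow\ D\le2\alpha Z.$$

Moreover:

(a) Unless $\mathrm{NP}=\mathrm{RP}$, no efficient attack guarantees $\mathbb E|z_K-z^*|\ge4D/(c_0\kappa)-A(\mathcal R+\mathcal T)$, for any constant $A$.

(b) For every multiple $n$ of $9$, there is a distribution over instances with $D\ge c_0\kappa\alpha Z$ on which any attack making $m$ value or gradient queries has $|z_K-z^*|\le2\alpha Z$, except with probability $(m+nK+1)e^{-n/72}$. This holds regardless of running time.

*Proof outline.* We add pairs of components that cancel in $F$ and vanish unless the direction of $x$ encodes a nearly satisfying assignment. An adversary who knows such an assignment steers $x$ slightly in that direction. It then serves the two members of each pair at opposite values of $y$, so that both push $x$ outward. The full proof is in Appendix C.

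**Comparison with Theorem 1:** The two theorems match up to an absolute constant for every large $\kappa$. In the satisfiable case, $D=\Omega(\kappa\alpha n\sigma_*)$, which is the largest order possible. A problem can thus be maximally vulnerable to reordering while the orders that exploit it are infeasible to find.

## 4 Attacks on Twice Differentiable Objectives

### 4.1 Setting

**Assumption 3 (Differentiability).** Each $\omega_i$ is differentiable at $z^*$, with Jacobian $J_i$.

This covers the quadratic games in the experiments of [1]. Let $J=\frac1n\sum_iJ_i$ and define

$$w(\tau)=\frac1{2n}\sum_{i<j}\big(J_{\tau(j)}b_{\tau(i)}-J_{\tau(i)}b_{\tau(j)}\big),\qquad \bar v=\mp\frac1{2n}J^{-1}\sum_iJ_ib_i,$$

with the minus sign for GDA and the plus sign for PPM. For $u\in\mathbb R^d$, let

$$\Delta(u)=\int_0^\infty\max_\tau\,\langle u,e^{-tJ}w(\tau)\rangle\,dt.$$

Limits are taken on a fixed instance as $K\to\infty$, with $\alpha\to0$, $\alpha K\to\infty$ and $\mathcal T=o(\alpha)$. The step-size $\alpha=2\log(|\nu(z_0)|K/\mu)/(\mu nK)$ of [1] meets these conditions.

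**Theorem 3 (Exact Damage).** Under Assumption 3, uniformly over all sequences of orders,

$$\frac{z_K-z^*}{\alpha}=\bar v+h\sum_{k=1}^K(I-hJ)^{K-k}w(\tau_k)+o(1).\tag{1}$$

Consequently,

$$\max_{\tau_1,\dots,\tau_K}\frac{\langle u,z_K-z^*\rangle}{\alpha}\to\langle u,\bar v\rangle+\Delta(u),\qquad \frac D\alpha\to D_\infty:=\max_{|u|=1}\big[\langle u,\bar v\rangle+\Delta(u)\big].$$

For quadratic components and $z_0=z^*$, the $o(1)$ term has norm at most $5\varepsilon\kappa Z+e^{-\eta K/2}|\bar v|$.

Reversing an order negates $w$, so $\bar v$ is the limiting mean under RR and SO. Thus $\Delta(u)\ge0$ is what the adversary gains over a random order in direction $u$. The proofs for this section are in Appendix D.

### 4.2 Analysis of Targeted Attacks

> **Attack 2 (target $u$).** In epoch $k$:
> 1. Set $u_k=(I-hJ^\top)^{K-k}u$ and $W_{ij}=\langle u_k,J_jb_i-J_ib_j\rangle/2n$.
> 2. Approximately maximize $\epsilon^\top W\epsilon'$ over sign vectors $\epsilon,\epsilon'$ (Fact 3).
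> 3. Let $S_0,S_1,S_2,S_3$ contain the indices with $(\epsilon_i,\epsilon_i')=(+,+),(-,+),(-,-),(+,-)$, respectively.
> 4. Serve these blocks in cyclic order from a uniformly random starting block, each in uniformly random internal order.

**Theorem 4 (Targeted Attacks).** Under Assumption 3, Attack 2 is efficient and satisfies

$$\liminf\frac{\mathbb E\langle u,z_K-z^*\rangle}{\alpha}\ \ge\ \langle u,\bar v\rangle+\frac{\Delta(u)}{13\,(4+\log_2\min\{n,d\})}.$$

Under the Unique Games Conjecture, approximating $\Delta(u)$ within any constant factor is NP-hard, even for quadratic games.

**Comparison with ordering algorithms:** Each epoch poses the problem of maximizing the advantage over random for Maximum Acyclic Subgraph. Charikar, Makarychev and Makarychev [3] approximate it within $O(\log n)$. Lemma A.3 replaces $n$ by the rank of the weight matrix, which is at most $2d$ here.

### 4.3 Analysis of Untargeted Attacks

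**Theorem 5 (Hardness for Quadratic Games).** Consider quadratic games with $F=\frac12(|x|^2-|y|^2)$ in which every component is $1$-strongly convex-strongly concave. Approximating $D_\infty$ within any constant factor is NP-hard. For every $\gamma>0$, a polynomial-time approximation within $2^{\log^{1-\gamma}(n+d)}$ would imply $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}})$. The same holds for $D$ with polynomially many epochs.

**Comparison with targeted attacks:** An adversary who is told the best direction can apply Theorem 4 and lose only a logarithm. The intractable part of the attack is choosing the direction.

## 5 Examples: Fixed and Changing Orders

The tightness of the AS rate in [1] is deduced from lower bounds for one fixed order, whereas Attack 2 changes its order over time. Theorem 3 lets us measure the difference. By (1), the largest limiting displacement from $\bar v$ is $\Delta_{\rm fix}=\max_\tau|J^{-1}w(\tau)|$ for a fixed order, and $\Delta_{\max}=\max_{|u|=1}\Delta(u)$ in general.

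**Proposition 6.** Under Assumption 3, $\Delta_{\max}\le\kappa\Delta_{\rm fix}$. If $J$ is symmetric, as in minimization, then $\Delta_{\max}\le(2+\frac12\sqrt{\ln\kappa})\Delta_{\rm fix}$. Both bounds are attained up to constants.

*Proof.* We have

$$\Delta(u)\le\Delta_{\rm fix}\int_0^\infty|J^\top e^{-tJ^\top}u|\,dt.$$

For $|u|=1$ the integrand is at most $le^{-\mu t}$, which gives the first bound. If $J$ is symmetric, the ranges $t\le1/l$ and $t\ge1/\mu$ contribute at most $1$ each. Since $\int_0^\infty t|Je^{-tJ}u|^2dt=\frac14$, Cauchy-Schwarz bounds the middle range by $\frac12\sqrt{\ln\kappa}$.

*A game.* Take $f_{1,2}=\frac\mu2(x^2-y^2)+\beta xy\pm x$ with $\beta^2=l^2-\mu^2$. Then $w=\pm Je_1/2$ and $\Delta_{\rm fix}=\frac12$. For $u=Je_1/l$,

$$\Delta(u)=\frac l2\int_0^\infty e^{-\mu t}|\cos\beta t|\,dt\ge\frac l2\int_0^\infty e^{-\mu t}\cos^2\beta t\,dt\ge\frac\kappa4.$$

*A minimization problem.* Take $f_b=\frac12x^\top Jx+\langle b,x\rangle$ for all $b\in\{\pm1\}^m$, where $J$ is diagonal with entries $\lambda_k=4^{k-1}$. Then $J^{-1}w(\tau)$ is the average prefix sum of the vectors $b$, so $\Delta_{\rm fix}\le Z\le n/2$. Sorting by decreasing $k$-th coordinate, with random ties, gives $\mathbb EJ^{-1}w=\frac n4e_k$. Using this order for $t\in[1/\lambda_k,4/\lambda_k]$ yields

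$$\Delta(\mathbf 1/\sqrt m)\ge\sqrt m\,(e^{-1}-e^{-4})\frac n4\ge\frac{\sqrt m}6\Delta_{\rm fix},\qquad m=1+\log_4\kappa.\qquad\blacksquare$$

In the first example, the adversary gains by switching orders in resonance with the rotation of the game.

## 6 Conclusion

Limiting the adversary of [1] to polynomial time costs it a factor $\Theta(\kappa)$ in distance in the worst case, up to additive terms at the level of the RR bound. For twice differentiable problems, targeted attacks are nearly as strong with limited computation as without, and untargeted attacks are not.

The components in Theorem 2 are not twice differentiable at $z^*$, and the condition number in Theorem 5 grows with the instance. The best ratio for quadratic games at fixed $\kappa$ remains open.

# Appendix

## A Useful Lemmas

We translate so that $z^*=0$. For a square matrix $W$, let $\|W\|_{\infty\to1}=\max\epsilon^\top W\epsilon'$ over sign vectors. We use the following published results.

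**Fact 1 [4].** For positive semidefinite $G$, a randomized polynomial-time algorithm finds signs $\epsilon$ with $\mathbb E\,\epsilon^\top G\epsilon\ge0.6\max_{\epsilon'}\epsilon'^\top G\epsilon'$.

**Fact 2 (Grothendieck factorization [5]).** For every real $W$ there are probability vectors $p',p''$ such that, for all $a,a'$,

$$|a^\top Wa'|\le1.79\,\|W\|_{\infty\to1}\Big(\sum_ip'_ia_i^2\Big)^{1/2}\Big(\sum_ip''_ia_i'^2\Big)^{1/2}.$$

**Fact 3 [6].** A randomized polynomial-time algorithm finds signs with $\mathbb E\,\epsilon^\top W\epsilon'\ge0.56\|W\|_{\infty\to1}$.

**Fact 4 [7].** Consider 3CNF formulas with three distinct variables per clause and five clauses per variable. For some rational $\delta\in(0,\frac12]$, it is NP-hard to distinguish satisfiable formulas from those in which at most a $1-\delta$ fraction of the clauses can be satisfied.

**Fact 5 [8].** Consider linear systems over $\mathbb F_2$ with three variables per equation. For every $\delta\in(0,\frac14)$, it is NP-hard to distinguish a satisfiable fraction of at least $1-\delta$ from one of at most $\frac12+\delta$.

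**Fact 6 [9].** There is an absolute $\beta\in(0,1]$ such that, if a two-prover game has at most four answers per prover and value at most $0.9$, its $t$-fold parallel repetition has value at most $2^{-\beta t}$.

**Fact 7 [10].** Assume the Unique Games Conjecture. For every $\delta\in(0,\frac14)$, it is NP-hard to distinguish whether the largest acyclic subgraph of a weighted digraph has at least a $1-\delta$ or at most a $\frac12+\delta$ fraction of the weight.

If $G$ is $\mu$-strongly monotone and $l$-Lipschitz, expanding the square gives

$$\operatorname{Lip}(I-hG)\le(1-2\eta+\eta\varepsilon)^{1/2}\le1-0.9\eta.\tag{2}$$

**Lemma A.1 (Epoch-level update).** For an order $\tau$, let $s_i=\sum_{j\le i}b_{\tau(j)}$ and

$$G_\tau(z)=\frac1n\sum_i\omega_{\tau(i)}(z-\alpha s_{i'}).$$

An epoch started at $z$ satisfies

$$\max_i|\zeta_i|\le M:=\tfrac54(|z|+\alpha Z),\qquad|\zeta_n-z+hG_\tau(z)|\le\eta\varepsilon M.$$

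*Proof.* Let $M'=\max_i|\zeta_i|$. The vector

$$\zeta_i-z+\alpha s_i=-\alpha\sum_{j\le i}\big(\omega_{\tau(j)}(\zeta_{j'})-b_{\tau(j)}\big)$$

has norm at most $hlM'$. Hence $M'\le|z|+\alpha Z+hlM'$, and $hl\le1/20$ gives $M'\le M$. Replacing each $\zeta_{i'}$ by $z-\alpha s_{i'}$ in the sum of the updates changes that sum by at most $h^2l^2M=\eta\varepsilon M$. ∎

For skew-symmetric $W$, we write

$$W(\tau)=\sum_{i<j}W_{\tau(i)\tau(j)},\qquad\mathrm{OPT}(W)=\max_\tau W(\tau),\qquad W(S,S')=\sum_{i\in S,\,j\in S'}W_{ij}.$$

**Lemma A.2 (Four-block rounding).** For any signs $\epsilon,\epsilon'$, steps 3 and 4 of Attack 2 give $\mathbb EW(\tau)=\frac14\epsilon^\top W\epsilon'$. In particular, $\|W\|_{\infty\to1}\le4\,\mathrm{OPT}(W)$.

*Proof.* We have $\epsilon^\top W\epsilon'=\sum_{i<j}W_{ij}(\epsilon_i\epsilon_j'-\epsilon_j\epsilon_i')$. With block indices modulo $4$, the bracket equals $2$ for $i\in S_m$, $j\in S_{m+1}$, and vanishes for equal or opposite blocks. Thus

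$$\epsilon^\top W\epsilon'=2\sum_mW(S_m,S_{m+1}).$$

The block $S_m$ precedes $S_{m+1}$ with probability $\frac34$, and every other pair of indices is equally likely to appear in either order. So $\mathbb EW(\tau)=\frac12\sum_mW(S_m,S_{m+1})$. ∎

**Lemma A.3 (Orders of low-rank matrices).** If $W$ is skew-symmetric with rank at most $2^L$ for an integer $L\ge0$, then $\mathrm{OPT}(W)\le1.79(L+2)\|W\|_{\infty\to1}$.

*Proof.* Apply Fact 2 and set $p=(p'+p'')/2$. Indices with $p_i=0$ have zero rows and columns, and we discard them. Then $W_{ij}=\sqrt{p_ip_j}A_{ij}$, where

$$|A|\le\Gamma:=3.58\|W\|_{\infty\to1},\qquad\|A\|_F\le2^{L/2}\Gamma.$$

Fix $\tau$. Tile $[0,1]$ by segments of lengths $p_{\tau(1)},\dots,p_{\tau(n)}$, and place each index at the midpoint of its segment. We identify a half-open dyadic interval $I$ with the set of indices placed in it.

For $I$ with halves $I^-,I^+$, we have

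$$W(I^-,I^+)\le\Gamma\sqrt{p(I^-)p(I^+)}\le\Gamma p(I)/2.$$

Summing over the intervals of lengths $1,\frac12,\dots,2^{1-L}$ gives at most $L\Gamma/2$.

This accounts for all pairs except those inside a common interval of length $2^{-L}$. If such an interval contains two or more indices, its outermost midpoints are at least $p(I)/2$ apart, so $p(I)\le2^{1-L}$. The remaining pairs therefore satisfy $\sum p_ip_j\le2^{-L}$. By Cauchy-Schwarz, they contribute at most $2^{-L/2}\|A\|_F\le\Gamma$. ∎

## B Analysis of the Two-Block Attack

*Proof of Theorem 1.*

**Step 1: Upper bound.** Since $|G_\tau(z)-\nu(z)|\le l\alpha Z$, Lemma A.1 and (2) give

$$|z_{k+1}|\le(1-0.9\eta)|z_k|+\eta\kappa\alpha Z+\tfrac\eta{16}(|z_k|+\alpha Z)\le(1-0.8\eta)|z_k|+\tfrac{17}{16}\eta\kappa\alpha Z.$$

Unrolling this recursion proves (a).

**Step 2: The attacked operator.** Condition on $S$, let $s=\sum_{i\in S}b_i$, and define

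$$G^s(z)=\int_0^1\nu(z-t\alpha s)\,dt.$$

Generate the order of an epoch from independent uniform $t_1,\dots,t_n\in[0,1]$, sorting $S$ by increasing $t_i$ and its complement by decreasing $t_i$. Let $\hat s_j$ be the prefix sum at which $G_\tau$ evaluates $\omega_j$. For $j\in S$,

$$\hat s_j-t_js=\sum_{i\in S\setminus\{j\}}b_i\big(\mathbf 1_{t_i<t_j}-t_j\big)+\theta_jb_j,$$

where $\theta_j\in[-1,1]$ depends only on $t_j$. For $j\notin S$, the same holds with the sum taken over the rest of the complement and with coefficients $\mathbf 1_{t_i>t_j}-(1-t_j)$. Given $t_j$, the coefficients are independent and centered. Hence $\mathbb E|\hat s_j-t_js|^2\le n\sigma_*^2$.

For fixed $z$, the vectors $\omega_j(z-t_j\alpha s)$ are independent, each has variance at most $(l\alpha Z)^2$, and their average has mean $G^s(z)$. Therefore

$$\mathbb E|G_\tau(z)-G^s(z)|\le l\alpha\sqrt n\sigma_*+l\alpha Z/\sqrt n\le\tfrac32\mu\mathcal R.$$

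**Step 3: Convergence to its root.** The operator $G^s$ is $\mu$-strongly monotone and $l$-Lipschitz. Let $p=p(s)$ be its root. Each epoch uses fresh randomness, so Lemma A.1 and (2) give

$$\mathbb E|z_{k+1}-p|\le(1-0.8\eta)\,\mathbb E|z_k-p|+\tfrac32\eta\mathcal R+\tfrac\eta{16}(|p|+\alpha Z).$$

Unrolling and using $\eta K\ge3$, we obtain

$$\mathbb E|z_K|\ge|p|-\mathbb E|z_K-p|\ge\big(1-e^{-2.4}-\tfrac5{64}\big)|p|-\tfrac5{64}\alpha Z-2\mathcal R-\mathcal T.$$

**Step 4: Averaging over $S$.** Complementing $S$ negates $s$, and $G^{-s}(z)=G^s(z+\alpha s)$. Thus $p(s)-p(-s)=\alpha s$. By Fact 1 and $|s|\le Z$, we have $\mathbb E|s|\ge0.6Z$, so $\mathbb E|p|\ge0.3\alpha Z$. Since $0.83\cdot0.3-\frac5{64}>\frac16$, the first inequality of (b) follows. The second follows from (a). ∎

## C Hardness for Smooth Components

*Proof of Theorem 2.*

**Step 1: A smooth gate.** Take a formula on $N$ variables as in Fact 4. Let $P:[-1,1]^N\to[0,1]$ be the multilinear extension of the fraction of satisfied clauses. With $\phi(t)=2t/(1+t^2)$, set

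$$g(v)=P\big(\phi(\sqrt Nv_1),\dots,\phi(\sqrt Nv_N)\big).$$

Fix a piecewise polynomial $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1-\delta]$ and $1$ on $[1-\delta/2,\infty)$. For $x\in\mathbb R^N$ and $y\in\mathbb R$, define

$$Q(x)=|x|^2\chi\big(g(x/|x|)\big),\qquad H(x,y)=Q(x)\,\frac y{|z|},$$

with $Q=H=0$ when $x=0$.

Each variable occurs in five of the $5N/3$ clauses. So the partial derivatives of $g$ are $O(N^{-1/2})$, and each row of $\nabla^2g$ has $O(1)$ nonzero entries of size $O(1)$. Hence $|\nabla g|$ and $|\nabla^2g|$ are $O(1)$, uniformly in $N$.

The $j$-th derivatives of $x/|x|$ and $y/|z|$ are $O(|x|^{-j})$ and $O(|z|^{-j})$. It follows that $|\nabla H|=O(|x|)$ and $|\nabla^2H|=O(1)$ off the line $x=0$. Thus $H$ is $C^1$, and $\nabla H$ is $C_0$-Lipschitz for an absolute integer $C_0\ge100$.

We set $\mu=1$, $l=\kappa$, $\lambda=l/C_0$ and $\kappa_0=36C_0$.

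**Step 2: The instance.** There are $n=9N$ components.

| Type | Components |
|---|---|
| Steering | $x_k$ and $-x_k$ for each $k\in[N]$ |
| Pumps | $2N$ copies each of $y$ and $-y$ |
| Anchors | $N$ copies of $\frac{9\mu}2\lvert x\rvert^2-\frac l2y^2$ |
| Couplers | $N$ copies each of $-\lambda H$ and $\lambda H$ |

All are $l$-smooth, and $F=\frac\mu2|x|^2-\frac l{18}y^2$. So Assumption 1 holds with $z^*=0$. We have $\sigma_*^2=\frac23$ and $Z=\sqrt{4N^2+N}\in[2N,3N]$, which gives $Z\ge n\sigma_*/4$. We start at $z_0=0$.

**Step 3: Soundness.** If at most a $1-\delta$ fraction of the clauses can be satisfied, then $P\le1-\delta$ by multilinearity, and $H\equiv0$. The vector $\zeta_i+\alpha s_i$ then changes only at anchors. An anchor replaces its $x$-part and its $y$-part by convex combinations with the corresponding parts of $\alpha s_i$. Both parts therefore stay within $\alpha Z$ of the origin. Since $s_n=0$, we get $D\le2\alpha Z$.

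**Step 4: The order in the satisfiable case.** Let $a\in\{\pm1\}^N$ satisfy the formula. Near the half-plane $\Pi=\{(\rho a/\sqrt N,y):\rho>0\}$, we have

$$H=\frac{\rho^2y}{\sqrt{\rho^2+y^2}},\qquad\rho=|x|.$$

So $\nabla H$ is tangent to $\Pi$, with

$$\partial_\rho H=\frac{\rho y(\rho^2+2y^2)}{(\rho^2+y^2)^{3/2}},\qquad\partial_yH=\frac{\rho^4}{(\rho^2+y^2)^{3/2}}.$$

These expressions give

$$\frac{\min\{\rho,|y|\}}{\sqrt2}\le\operatorname{sign}(y)\,\partial_\rho H\le2\min\{\rho,|y|\},\qquad\max\{0,\rho-3|y|\}\le\partial_yH\le\rho.\tag{3}$$

Coupler steps preserve $\Pi$. For GDA, this follows from (3) and $\alpha\lambda\le\frac18$. For a PPM step from radius $\rho_0$, the contraction defining the step maps the strip $0\le\rho\le2\rho_0$ of $\overline\Pi$ into the strip $\rho_0/2\le\rho\le3\rho_0/2$. Its fixed point therefore lies in $\Pi$.

Let $r=\alpha N$. Every epoch uses the following order:

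1. the steering components $a_kx_k$, then the anchors, then the steering components $-a_kx_k$;
2. $N$ pumps $y$, which raise $y$ by $r$, then the couplers $-\lambda H$;
3. all pumps $-y$, which lower $y$ by $2r$, then the couplers $\lambda H$;
4. the remaining $N$ pumps $y$.

Stage 1 maps $x$ to $\theta x+(1-\theta)\alpha a$, where $\theta=(1-9\alpha\mu)^N$ for GDA and $\theta=(1+9\alpha\mu)^{-N}$ for PPM. In both cases $\theta\in[1-\eta,1-\eta/2]$. So an epoch that starts in $\overline\Pi$ at radius $\rho_k$ is in $\Pi$ from the end of stage 1 onward. Its radius at the end of stage 1 is

$$\rho'\ge(1-\eta)\rho_k+\eta\alpha\sqrt N/2.\tag{4}$$

**Step 5: Controlling $y$.** We show by induction that $|y|\le r/4$ at the start of each epoch. Stage 1 multiplies $y$ by a factor in $[0,1-rl/2]$.

By Theorem 1(a) and Lemma A.1, every iterate has norm at most $12\kappa r$. By (3), the couplers of one epoch move $y$ a total distance of at most

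$$24\lambda\kappa r^2=\frac{24\varepsilon r}{9C_0}\le\frac r4.$$

Hence the couplers of stage 2 act at $y\in[r/2,3r/2]$, and those of stage 3 act at $y\in[-3r/2,-r/2]$.

By (3), every coupler step then increases $\rho$, and the total increase is at most $6\lambda r^2\le r$. Every evaluated $\partial_yH$ therefore lies in $[\rho'-4.5r,\rho'+r]$. The two groups of couplers move $y$ in opposite directions, so their net effect is at most $5.5\lambda r^2$. The pumps cancel, and the epoch ends with

$$|y|\le(1-rl/2)\,\frac r4+5.5\lambda r^2\le\frac r4.$$

**Step 6: Growth of $\rho$.** Let $\Lambda=\lambda/9\mu\ge4$ and $\bar\rho=\Lambda r/8$, and note that $r\lambda=\Lambda\eta$. By (3), the $2N$ couplers add at least $\Lambda\eta\min\{\rho',r/2\}$ to the radius. Combining this with (4) and $(1+4\eta)(1-\eta)\ge1+2\eta$ gives

$$\rho_{k+1}\ge\min\Big\{(1+2\eta)\rho_k+\eta\alpha\sqrt N/2,\ \ (1-\eta)\rho_k+4\eta\bar\rho\Big\}.$$

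The right side is increasing in $\rho_k$. Since $\bar\rho\ge\alpha\sqrt N/2$, it equals its first entry for $\rho_k\le\bar\rho$. By induction,

$$\rho_K\ge\min\Big\{\bar\rho,\ \tfrac14\alpha\sqrt N\big((1+2\eta)^K-1\big)\Big\}.$$

We have $(1+2\eta)^K\ge e^{\eta K}\ge\kappa n\ge1+\Lambda\sqrt N/2$, so the minimum is $\bar\rho$. Thus $D\ge\bar\rho\ge c_0\kappa\alpha Z$ with $c_0=1/(216C_0)$.

**Step 7: Proof of (a).** Take $\alpha=\mu/(20nl^2)$ and $K=\lceil20\kappa^2\ln(\kappa n)\rceil$. Here $\mathcal T=0$ and $\mathcal R\le4\kappa\alpha Z/\sqrt n$. On a large satisfiable formula, an attack with the stated guarantee has expected error at least $3\alpha Z$. The error never exceeds $2\kappa\alpha Z$, so it exceeds $2.5\alpha Z$ with probability at least $1/(4\kappa)$. In the unsatisfiable case it never exceeds $2\alpha Z$.

Each update map is $2$-Lipschitz, so the run can be simulated accurately with polynomially many bits. This places SAT in RP.

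**Step 8: Proof of (b).** Replace $g$ by $g(v)=\langle a,v\rangle/\sqrt N$ for a uniformly random $a\in\{\pm1\}^N$. The smoothness bounds and Steps 4 to 6 are unchanged. By Hoeffding's inequality, $H$ and $\nabla H$ vanish at any fixed point, except with probability $e^{-N/8}$.

Fix the attacker's coins and run it on the instance with $H\equiv0$. This determines at most $m$ query points and $nK+1$ iterates. Except with probability $(m+nK+1)e^{-N/8}$, the true $H$ and $\nabla H$ vanish at all of them. The true run is then identical, since the implicit steps have unique solutions, and Step 3 applies. ∎

## D Analysis for Twice Differentiable Objectives

### D.1 Proof of Theorem 3

Let $K_0$ be the least $k\ge0$ with $e^{-\eta k/2}|z_0|\le\alpha$. Either $K_0=0$, or $e^{-\eta(K-K_0+1)/2}<\mathcal T/\alpha$. In both cases $\eta(K-K_0)\to\infty$. By Theorem 1(a), the vectors $v_k=z_k/\alpha$ satisfy $|v_k|\le1+2\kappa Z$ for $k\ge K_0$.

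For $k>K_0$, Lemma A.1 and differentiability at the origin give

$$v_k=(I-hJ)v_{k-1}+h\,g(\tau_k)+o(h),\qquad g(\tau)=\frac1n\sum_iJ_{\tau(i)}s_{i'},\tag{5}$$

uniformly in $k$ and in the orders.

For GDA, $ng(\tau)=\sum_{i<j}J_{\tau(j)}b_{\tau(i)}$. Its antisymmetric part is $nw(\tau)$, and its symmetric part is

$$\frac12\sum_{i\ne j}J_jb_i=-\frac12\sum_iJ_ib_i.$$

For PPM, $ng(\tau)$ has the additional term $\sum_iJ_ib_i$. In both cases $g=w+J\bar v$.

Now unroll (5) from $K_0$, using $|I-hJ|\le1-0.9\eta$. The errors sum to $o(1)$. The contribution of $v_{K_0}$ is $o(1)$, and so are the terms $k\le K_0$ of the full sum. Finally,

$$h\sum_{j<K}(I-hJ)^jJ\bar v=\bar v-(I-hJ)^K\bar v.$$

This proves (1).

Each order appears in only one term of (1), so the maximum in direction $u$ is

$$\langle u,\bar v\rangle+h\sum_{j<K}\max_\tau\langle u,(I-hJ)^jw(\tau)\rangle+o(1).$$

The sum tends to $\Delta(u)$ by dominated convergence. These functions of $u$ are uniformly Lipschitz, so the convergence is uniform on the unit sphere. This gives the limit of $D/\alpha$.

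For quadratics with $z_0=0$, the only error in (5) is that of Lemma A.1, which is at most $\frac{15}4\eta\varepsilon\kappa Z$. After unrolling, these errors total at most $5\varepsilon\kappa Z$. ∎

### D.2 Proof of Theorem 4

**Step 1: The guarantee.** By (1), epoch $k$ contributes $h\langle u_k,w(\tau_k)\rangle=hW(\tau_k)$ in direction $u$. The matrix $W$ is skew-symmetric and has rank at most $2\min\{n,d\}$. Let $L=\lceil\log_2(2\min\{n,d\})\rceil$. Fact 3 and Lemmas A.2 and A.3 give

$$\mathbb EW(\tau_k)\ge0.14\|W\|_{\infty\to1}\ge\frac{\mathrm{OPT}(W)}{13(L+2)}.$$

Summing over $k$ and passing to the limit as in Appendix D.1 proves the bound.

**Step 2: Hardness.** Let $W$ be the weight matrix of a digraph of total weight one, minus its transpose. Fact 7 makes it hard to distinguish $\mathrm{OPT}(W)\ge1-2\delta$ from $\mathrm{OPT}(W)\le2\delta$.

Add one row and column to obtain a skew-symmetric $n\times n$ matrix $W'$ with zero row sums. The new row sums to zero and has $\ell_1$ norm at most $\|W\|_{\infty\to1}$. Placing the new index first and using Lemma A.2 give, respectively,

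$$\mathrm{OPT}(W)\le\mathrm{OPT}(W')\le5\,\mathrm{OPT}(W).$$

For $x\in\mathbb R^n$ and $y\in\mathbb R$, take

$$f_j=\tfrac12(|x|^2-y^2)+\langle e_j-\mathbf 1/n,x\rangle-y\langle W'e_j,x\rangle.$$

Then $J=I$, and the $y$-coordinate of $J_jb_i$ is $W'_{ij}$. For $u=(0,1)$ we obtain $\Delta(u)=\mathrm{OPT}(W')/n$. ∎

### D.3 Proof of Theorem 5

**Step 1: A game with affine constraints.** Apply Fact 5 with $\delta\le0.2$ so small that $1-\delta\ge2^{-\beta/10}$. Consider the following two-prover game. One prover receives a random equation and answers with one of its four solutions. The other receives a random variable of that equation and answers with a bit. They win if they agree. The value is at least $1-\delta$ in the yes case and at most $0.9$ in the no case.

Repeat this game $t$ times, and parametrize the solutions of each equation affinely by $\mathbb F_2^2$. We obtain question sets $U,V$ and a uniformly weighted set $\mathcal E$ of edges $e=(p,q)$. Each edge carries an affine constraint

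$$\pi_e(a)=P_ea+c_e,\qquad\pi_e:\mathbb F_2^{2t}\to\mathbb F_2^t.$$

Let $\mathrm{val}$ be the largest fraction of edges that a labeling satisfies. In the yes case $\mathrm{val}\ge2^{-\beta t/10}$. In the no case $\mathrm{val}\le2^{-\beta t}$ by Fact 6.

**Step 2: A bilinear map of norm $\sqrt{\mathrm{val}}$.** Let $\mathcal I=U\times\mathbb F_2^{2t}$ and $\mathcal L=V\times\mathbb F_2^t$. For $X:\mathcal I\times\mathcal L\to\mathbb R$, $e=(p,q)\in\mathcal E$ and $\xi\in\mathbb F_2^{2t}$, define

$$\mathcal BX(e,\xi)=\mathbb E_{\xi'\in\mathbb F_2^t}\,(-1)^{\langle c_e,\xi'\rangle}X\big((p,\xi+P_e^\top\xi'),(q,\xi')\big).$$

Let $\|\cdot\|$ denote the root mean square over $(e,\xi)$.

Take $\varphi:\mathcal I\to[-1,1]$ and $\psi:\mathcal L\to[-1,1]$. Expanding $\varphi_p=\varphi(p,\cdot)$ in characters gives

$$\mathcal B(\varphi\otimes\psi)(e,\xi)=\sum_a\hat\varphi_p(a)\,\hat\psi_q(\pi_e(a))\,(-1)^{\langle a,\xi\rangle}.$$

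By Parseval's identity,

$$\|\mathcal B(\varphi\otimes\psi)\|^2=\mathbb E_e\sum_a\hat\varphi_p(a)^2\,\hat\psi_q(\pi_e(a))^2\le\mathrm{val}.\tag{6}$$

To see the inequality, label each vertex independently, using its squared Fourier coefficients as probabilities. These sum to at most one, and any leftover probability is assigned arbitrarily. Equality holds in (6) when every $\varphi_p$ and $\psi_q$ is the character of an optimal label.

**Step 3: From signs to orders.** Fix a linear order on $\mathcal I\cup\mathcal L$, and let $X(i,j)$ indicate that $i$ precedes $j$. We claim that, for every power of two $m\le2^t$,

$$\|\mathcal BX\|\le m^2\sqrt{\mathrm{val}}+\sqrt{2/m}.\tag{7}$$

Cut the elements belonging to each vertex into $m$ equal groups that are consecutive in the induced order. Let $\varphi^k$ and $\psi^k$ indicate the union of all $k$-th groups in $\mathcal I$ and in $\mathcal L$.

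Fix an edge $(p,q)$. Call a pair consisting of a group of $p$ and a group of $q$ *mixed* if neither lies entirely before the other. The groups of each vertex span disjoint intervals of the order, so at most $2m-1$ pairs are mixed.

On an unmixed pair, $X$ is constantly $0$ or $1$. These pairs contribute at most

$$\sum_{k,k'}\big|\mathcal B(\varphi^k\otimes\psi^{k'})(e,\xi)\big|$$

in absolute value. By (6), this function has norm at most $m^2\sqrt{\mathrm{val}}$.

The mixed pairs contribute at most the probability over $\xi'$ of hitting one of them. For uniform $\xi$, the pair $(\xi+P_e^\top\xi',\xi')$ is uniform. This probability thus has mean, and hence mean square, at most $2/m$. This proves (7).

In the no case, taking $m=2^{\lfloor\beta t/5\rfloor}$ gives $\|\mathcal BX\|\le3\cdot2^{-\beta t/10}$.

**Step 4: The quadratic game.** Let $x\in\mathbb R^{\mathcal I}$ and $y\in\mathbb R^{\mathcal E\times\mathbb F_2^{2t}}$. Put $B_jx=\mathcal B(x\otimes e_j)$ and $n=2|\mathcal I|+2|\mathcal L|$. With $F=\frac12(|x|^2-|y|^2)$, the components are

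$$f_{i,\pm}=F\pm x_i\quad(i\in\mathcal I),\qquad f_{j,\pm}=F\mp n^2\langle y,B_jx\rangle\quad(j\in\mathcal L).$$

Their average is $F$, and each is $1$-strongly convex-strongly concave. We have $J=I$, $b_{i,\pm}=(\pm e_i,0)$, $b_{j,\pm}=0$ and $\bar v=0$. Hence $D_\infty=\max_\tau|w(\tau)|$, and $w$ equals the function $g$ in (5).

The $x$-part of $w(\tau)$ is an average of prefix sums, so its norm is at most $\sqrt n$. The $y$-part is

$$n\sum_{\epsilon,\epsilon'\in\{\pm1\}}\epsilon\epsilon'\,\mathcal BX^{\epsilon\epsilon'},$$

where $X^{\epsilon\epsilon'}(i,j)$ indicates that $(i,\epsilon)$ precedes $(j,\epsilon')$.

Let $Y=n\sqrt{\dim y}$. In the no case, Step 3 and $n\ge2^t$ give

$$D_\infty\le12\,Y2^{-\beta t/10}+\sqrt n\le13\,Y2^{-\beta t/10}.$$

In the yes case, take sign-valued $\varphi,\psi$ attaining (6). Serve all $(i,\varphi(i))$, then all $(j,\psi(j))$, then all $(i,-\varphi(i))$, and finally all $(j,-\psi(j))$. The $y$-part of $w$ is then $n\mathcal B(\varphi\otimes\psi)$, so

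$$D_\infty\ge Y2^{-\beta t/20}.$$

**Step 5: Parameters.** A linear system of size $N$ yields an instance of size $N^{O(t)}$ with gap $2^{\beta t/20}/13$. A large constant $t$ gives NP-hardness of any constant factor. For $t=\lceil\log^CN\rceil$ with $C/(C+1)>1-\gamma$, the reduction takes quasi-polynomial time, and the gap exceeds $2^{\log^{1-\gamma}(n+d)}$ for large $N$.

For the statement about $D$, note that $\kappa$ and $Z$ are polynomial in the instance size. Take $z_0=0$, an inverse-polynomial $\varepsilon\le1/(20\kappa Z)$, and $K=\lceil1/\eta\rceil$. The explicit error bound of Theorem 3 gives

$$\tfrac12D_\infty-1\le D/\alpha\le D_\infty+1.$$

Since $Y2^{-\beta t/10}\ge1$, the gap persists up to a constant factor. ∎

## E Literature Review

Worst-case lower bounds for a fixed order were proved by Safran and Shamir [11], and sharpened in their dependence on $\kappa$ by Kim, Cha and Yun [12]. Upper bounds in terms of prefix sums of gradients appear in [13, 14], and Theorem 1(a) is a minimax variant of them. None of these works compares an efficient attack with the optimal one on a given instance.

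The second-order expansion of an epoch is standard. It motivates the attacks of [2] and underlies the order sensitivity bounds of [16]. For minimization, the fixed-order limit and the bias $\bar v$ essentially go back to Gürbüzbalaban, Ozdaglar and Parrilo [15]. Theorem 3 extends this picture to games and to arbitrary sequences of orders.

The closest complexity results are [17, 18], which show that finding an order that exactly *minimizes* a terminal objective after one pass is NP-hard. They do not address the approximability of the largest error over many epochs.

Comparing the ordering advantage with a cut norm is the idea of [3]. Lemma A.3 is a rank-sensitive version, in the spirit of the classical logarithmic bounds for triangular truncation. The map $\mathcal B$ is a Euclidean-valued form of Håstad's test [8]. Running that test on Hadamard codes follows Khot [20] and Håstad and Venkatesh [19], and cutting an order into equal groups follows [10]. Theorem 2(b) uses the usual hidden-direction argument of oracle complexity.
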